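# GRAPHICAL INTERACTION MODELS FOR TIME SERIES: A SHORT PROOF OF THE EFFICIENCY OF AIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichler showed that an AIC-type criterion based on Whittle's likelihood selects the order and the graph of a graphical vector autoregression in an asymptotically efficient way. We give a short, self-contained proof. One quadratic approximation, made at the true inverse spectral matrix, reduces the problem to least squares. The remaining random terms are controlled by the second and fourth moments of Gaussian quadratic forms. The maximal order may be $o(T^{1/2})$, and one continuous derivative of the spectral matrix suffices.

*2020 Mathematics Subject Classification.* Primary 62M10; Secondary 62M15, 62H22.

*Key words and phrases.* Graphical vector autoregression, Whittle likelihood, data taper, AIC, asymptotic efficiency.

## 1. INTRODUCTION

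Conditional independences between the components of a stationary Gaussian time series appear as zero entries of its inverse spectral matrix, and they can be displayed in an undirected graph (Brillinger 1996, Dahlhaus 2000). If this inverse is also required to be a trigonometric polynomial, one obtains a graphical vector autoregression. Methods for fitting such models are given by Eichler (2006) and Songsiri and Vandenberghe (2010).

In applications, both the order and the graph must be chosen from the data. Eichler (n.d., Theorem 5.3), cited below as [E], proved that a version of the criterion of Akaike (1973) is asymptotically efficient: the selected fit has asymptotically the same Kullback-Leibler loss as the best candidate fit. This notion of optimality is due to Shibata (1980), and Taniguchi (1980) carried it over to univariate spectral models. Later extensions of Shibata's theorem, such as those of Ing and Wei (2005) and Jirak and Köstenberger (2024), concern univariate autoregressions with explicit estimates. We know of no other proof for the graphical models.

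The proof in [E] expands the likelihood around the best approximation within each model. It therefore needs a convergence rate for these approximations, uniform consistency of the estimates, bounds on third derivatives, and a comparison of the information matrices of different models. It also evaluates moments of the score up to order eight, and it treats separately the graphs that omit a true edge.

In this paper we avoid these steps. If $P$ is the maximal order, the largest model already has loss $o(1/P)$. Every fit that can compete with it lies within $L^2$-distance $o(P^{-1/2})$ of the true inverse spectral matrix. Being a polynomial of degree at most $P$, such a fit is uniformly close to the truth. Hence one quadratic form describes all competitive fits, and the true graph plays no role. Moreover, the norm of the score at the truth increases with the order, so that a bound on the variance of its square is enough for uniformity.

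The individual devices are known. Comparison with a deterministic risk by summing moment bounds is the method of Shibata (1980) and [E]. The least squares problem at which we arrive is that of Mallows (1973), whose efficiency was studied by Li (1987). Barron and Sheu (1991) compared Kullback-Leibler and $L^2$ distances through the supremum norm. Two-sided quadratic bounds for a single model are used by Ostrovskii and Bach (2021) and by Spokoiny (2024), who also exploits a linear stochastic term and considers centring at the truth. Interpolation between square indices comes from a classical proof of the strong law (Chung 1974, Section 5.1), and Hilbert-Schmidt bounds for commutators are familiar from Szegő-type theorems (Laptev and Safarov 1996).

Sections 2 and 3 describe the models and the estimates and compare our assumptions with those of [E]. Section 4 states three lemmas, from which Section 5 derives the theorem. The lemmas are proved in Appendices A and B. Appendix C, which is not part of the proof, discusses the parameter space.

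## 2. GRAPHICAL INTERACTION MODELS AND INVERSE SPECTRA

Let $X=\{X(t),t\in\mathbb Z\}$ be a $d$-dimensional stationary Gaussian process with mean zero, covariances $R(u)=\mathbb E X(t+u)X(t)'$, and spectral matrix $f(\lambda)=(2\pi)^{-1}\sum_uR(u)e^{-i\lambda u}$.

**Assumption 2.1.** The process satisfies the following conditions.

(i) The periodic function $f$ is continuously differentiable and everywhere positive definite.

(ii) The autoregressive order of $X$ is infinite, that is, $g_0=f^{-1}$ is not a trigonometric polynomial.

Integrals without limits extend over $[-\pi,\pi]$. We write $\|\cdot\|_2$ for the Euclidean or Hilbert-Schmidt norm and $\|\cdot\|_{\rm op}$ for the operator norm. Constants $C$ do not depend on the sample size or on the model, and $x\sim y$ means $x/y\to1$.

Let $\mathcal H$ be the real vector space of continuous, $2\pi$-periodic, Hermitian $d\times d$ matrix functions $a$ whose Fourier coefficients $a[u]=(2\pi)^{-1}\int a(\lambda)e^{i\lambda u}d\lambda$ are real. The functions $f$, $g_0$ and $\phi=f^{1/2}$ belong to $\mathcal H$. They are continuously differentiable, since inversion and the square root are smooth on positive definite matrices. Parseval's identity gives

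$$\sum_u(1+u^2)\|a[u]\|_2^2<\infty\qquad\text{for }a\in\{f,g_0,\phi\}.\tag{2.1}$$

We equip $\mathcal H$ with the Fisher inner product at the truth,

$$\langle a,b\rangle=\frac1{4\pi}\int\operatorname{tr}(fafb)\,d\lambda,\qquad \|a\|^2=\frac1{4\pi}\int\|\phi a\phi\|_2^2\,d\lambda .$$

By Assumption 2.1(i), $\|a\|^2$ lies between two positive constant multiples of $\sum_u\|a[u]\|_2^2$. The Cauchy-Schwarz inequality therefore yields, for every $p\ge1$,

$$\|a\|_\infty:=\sup_\lambda\|a(\lambda)\|_{\rm op}\le C\sqrt p\,\|a\|+\sum_{|u|>p}\|a[u]\|_2.\tag{2.2}$$

**Definition 2.2** (Graphical interaction model). A model is a pair $m=(p,G)$, where $p\ge1$ and $G$ is an undirected graph on $\{1,\dots,d\}$ with edge set $E$. The space $S_m\subset\mathcal H$ consists of the trigonometric polynomials of degree at most $p$ whose $(i,j)$ entry vanishes whenever $i$ and $j$ are distinct and not adjacent. Its dimension is $k(m)=d(p+1)+|E|(2p+1)$.

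The positive definite elements of $S_m$ are the inverse spectral matrices of the model VAR$(p,G)$. Up to normalization, their Fourier coefficients are the inverse covariances that form the parameter $\theta$ in [E].

## 3. MODEL FITTING

We observe $X(1),\dots,X(T)$, with $T$ sufficiently large. As usual, the data taper $h:[0,1]\to\mathbb R$ is of bounded variation (Dahlhaus 1983). Put $H_j=\int_0^1h^j$, suppose that $H_2>0$, and let $c_h=H_4/H_2^2\ge1$. Set $h_t=h(t/T)$ for $1\le t\le T$ and $h_t=0$ otherwise. Then $H_{j,T}=\sum_th_t^j=TH_j+O(1)$. The periodogram is

$$I^{(T)}(\lambda)=\frac{d^{(T)}(\lambda)\,d^{(T)}(\lambda)^*}{2\pi H_{2,T}},\qquad d^{(T)}(\lambda)=\sum_th_tX(t)e^{-i\lambda t}.$$

For positive definite $g\in\mathcal H$, the Whittle likelihood and the Kullback-Leibler information are

$$\begin{aligned}\mathcal L_T(g)&=\frac1{4\pi}\int\big\{\operatorname{tr}(I^{(T)}g)-\log\det g\big\}\,d\lambda,\\ K(g)&=\frac1{4\pi}\int\big\{\operatorname{tr}(fg)-d-\log\det(fg)\big\}\,d\lambda .\end{aligned}$$

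Thus $K(f_\theta^{-1})$ is the quantity $I(\theta,\theta_0)$ of [E]. The set $\mathcal M_T$ of candidates consists of all models $(p,G)$ with $1\le p\le P_T$.

**Assumption 3.1.** The maximal order $P=P_T$ satisfies $P\to\infty$ and $P^2/T\to0$.

**Assumption 3.2.** The parameter space $\Theta\subset\mathcal H$ consists of positive definite functions and contains a $\|\cdot\|_\infty$-neighbourhood of $g_0$. With probability tending to one, the estimate $\hat g_m$ minimizes $\mathcal L_T$ over $\Theta\cap S_m$ for every $m\in\mathcal M_T$.

For example, $\Theta$ may be the whole positive definite cone, as in Eichler (2006). It may also be the set of all $g$ with eigenvalues in $[\delta,1/\delta]$ for a small $\delta>0$, in which case minimizers exist by compactness. Minimizers need not be unique, and any measurable choice is allowed.

The selection criterion and the deterministic risk of [E] are

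$$C_T(m)=\mathcal L_T(\hat g_m)+\frac{c_hk(m)}T,\qquad L_T(m)=\inf_{g\in\Theta\cap S_m}K(g)+\frac{c_hk(m)}{2T}.$$

**Definition 3.3** (Asymptotic efficiency). A selection $\hat m\in\mathcal M_T$ is asymptotically efficient if $K(\hat g_{\hat m})/\min_{m\in\mathcal M_T}K(\hat g_m)\to1$ in probability.

**Remark 3.4.** This setting includes that of [E]. There, $f$ is bounded away from zero, $\sum_u|u|^\beta\|R(u)\|_2<\infty$ for some $\beta>1$, the order is infinite, and $P^{5/2}\log(T)^2/T\to0$ with $P\to\infty$. These conditions imply Assumptions 2.1 and 3.1.

Further, [E] takes $\theta_0$ to be an interior point of a parameter set in $\ell^2$. This implies our neighbourhood condition, but read literally it conflicts with the uniform bounds imposed on that set. What the proof in [E] uses is that the estimates and the best approximations solve their likelihood equations (Theorem 3.4 and equation (3.3) there). This case is covered whatever the original parameter set. Indeed, $\mathcal L_T$ and $K$ are convex, so their stationary points in $S_m$ minimize them over all positive definite elements of $S_m$. Assumption 3.2 then holds for the whole cone, with the same $\hat g_m$, $C_T$ and $L_T$. Appendix C shows that interiority in a smoothness norm alone would not suffice.

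## 4. APPROXIMATION BY A LEAST SQUARES PROBLEM

The data enter the likelihood only through the linear functional

$$Z(a)=\frac1{4\pi}\int\operatorname{tr}\big[(I^{(T)}-f)a\big]\,d\lambda,\qquad a\in\mathcal H.$$

More precisely, the definitions give

$$W(g):=\mathcal L_T(g)-\mathcal L_T(g_0)=K(g)+Z(g-g_0).\tag{4.1}$$

Let $\bar m$ be the model with order $P$ and complete graph, so that $S_{\bar m}$ contains all candidate spaces. We call a sequence $g=g_T\in S_{\bar m}$ *near* if $P\|g-g_0\|^2\to0$. The first lemma shows that $K$ is asymptotically quadratic along near sequences and bounds it from below elsewhere.

**Lemma 4.1.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold.*

(i) *A near sequence $g$ eventually belongs to $\Theta$ and satisfies $K(g)\sim\frac12\|g-g_0\|^2$.*

(ii) *If $g\in S_{\bar m}$ is positive definite and $y=\sqrt P\,\|g-g_0\|$, then $y^2/(1+y)\le CPK(g)$.*

Replacing $K(g)$ by $\frac12\|g-g_0\|^2$ in (4.1) gives a least squares problem. To solve it, let $g_0+b_m$ be the orthogonal projection of $g_0$ onto $S_m$, and define $\xi_m\in S_m$ by

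$$\langle\xi_m,a\rangle=Z(a)\qquad\text{for all }a\in S_m.$$

The function $b_m$ is deterministic and orthogonal to $S_m$. For $g\in S_m$ we thus have

$$Z(g-g_0)=Z(b_m)+\langle\xi_m,g-g_0\rangle.\tag{4.2}$$

With $\tilde g_m=g_0+b_m-\xi_m\in S_m$, completing the square gives

$$\tfrac12\|g-g_0\|^2+Z(g-g_0)=\tfrac12\|b_m\|^2+Z(b_m)-\tfrac12\|\xi_m\|^2+\tfrac12\|g-\tilde g_m\|^2.\tag{4.3}$$

The minimum of this expression involves just two random terms.

**Lemma 4.2.** *Suppose that Assumption 2.1 holds. Then*

(i) *$\mathbb E Z(a)^4\le C\|a\|^4/T^2$ for all $a\in\mathcal H$;*

(ii) *$\mathbb E\big(T\|\xi_m\|^2-c_hk(m)\big)^2\le Cp$ for all $m=(p,G)$ with $p^2\le T$.*

These bounds make the fluctuations of both terms uniformly small relative to the least squares risk

$$r_T(m)=\frac12\|b_m\|^2+\frac{c_hk(m)}{2T}.$$

**Lemma 4.3.** *Suppose that Assumptions 2.1 and 3.1 hold. Then*

$$\Delta_T:=\max_{m\in\mathcal M_T}\frac{|Z(b_m)|+\big|\|\xi_m\|^2-c_hk(m)/T\big|}{r_T(m)}\longrightarrow0\quad\text{in probability}.$$

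Finally, truncation of the Fourier series of $g_0$ and (2.1) show that $\|b_{\bar m}\|^2\le CP^{-2}$. Hence

$$P\,r_T(\bar m)\le C\big(P^{-1}+P^2/T\big)\to0.\tag{4.4}$$

## 5. ASYMPTOTICALLY EFFICIENT MODEL SELECTION

The rest of the argument is deterministic. We centre the criterion by putting

$$\bar C_T(m)=C_T(m)-\mathcal L_T(g_0)=W(\hat g_m)+c_hk(m)/T,$$

which does not change its minimizers. A real sequence $x_T$ is called *small* if $\limsup Px_T\le0$.

**Proposition 5.1.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold. Fix an outcome and a sequence of sample sizes along which $\Delta_T\to0$ and all the $\hat g_m$ are minimizers. Let $m=m_T\in\mathcal M_T$ be arbitrary. If one of the sequences*

$$r_T(m),\qquad K(\hat g_m),\qquad\bar C_T(m),\qquad L_T(m)$$

*is small, then the ratio of any two of them tends to one.*

*Proof.* We first show that, for a positive definite sequence $g\in S_{\bar m}$,

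$$K(g)\text{ or }W(g)\text{ is small}\quad\Longrightarrow\quad g\text{ is near}.\tag{5.1}$$

Let $y=\sqrt P\,\|g-g_0\|$. Since $\Delta_T\to0$, both $|Z(b_{\bar m})|$ and $\|\xi_{\bar m}\|^2$ are $O(r_T(\bar m))$. By (4.2) and (4.4),

$$P|Z(g-g_0)|\le P|Z(b_{\bar m})|+\sqrt P\,\|\xi_{\bar m}\|\,y\le o(1)(1+y).$$

In view of (4.1), either hypothesis of (5.1) gives $PK(g)\le o(1)(1+y)$. Lemma 4.1(ii) now yields $y^2/(1+y)^2\to0$, which proves (5.1).

Choose $g^\circ\in\Theta\cap S_m$ with $K(g^\circ)\le\inf_{\Theta\cap S_m}K+T^{-2}$. If $K(\hat g_m)$, $\bar C_T(m)$ or $L_T(m)$ is small, then $\hat g_m$ or $g^\circ$ is near by (5.1). As $\|b_m\|$ is the distance from $g_0$ to $S_m$, it follows that $P\|b_m\|^2\to0$. Also $Pk(m)/T\to0$. Thus $r=r_T(m)$ is small in all four cases.

By orthogonality and $\Delta_T\to0$,

$$\tfrac12\|\tilde g_m-g_0\|^2=\tfrac12\|b_m\|^2+\tfrac12\|\xi_m\|^2\sim r.\tag{5.2}$$

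In particular, $\tilde g_m$ is near and eventually belongs to $\Theta$. For any near sequence $g\in S_m$, Lemma 4.1(i), (4.1) and (4.3) give

$$\begin{aligned}W(g)+\frac{c_hk(m)}T&=r+\tfrac12\|g-\tilde g_m\|^2+o(r)+o(\|g-g_0\|^2)\\&\sim r+\tfrac12\|g-\tilde g_m\|^2,\end{aligned}\tag{5.3}$$

where the last step uses $\|g-g_0\|^2\le2\|g-\tilde g_m\|^2+O(r)$.

Take $g=\tilde g_m$ in (5.3). Since $W(\hat g_m)\le W(\tilde g_m)$, we obtain $\bar C_T(m)\le(1+o(1))r$. Hence $\hat g_m$ is near by (5.1), and we may also take $g=\hat g_m$. This gives

$$r+\tfrac12\|\hat g_m-\tilde g_m\|^2\sim\bar C_T(m)\le(1+o(1))r.$$

Therefore $\|\hat g_m-\tilde g_m\|^2=o(r)$ and $\bar C_T(m)\sim r$. By (5.2) and Lemma 4.1(i), also $K(\hat g_m)\sim r$.

It remains to consider $L_T(m)$. The projection $g_0+b_m$ is near, so $L_T(m)\le(1+o(1))r$ by Lemma 4.1(i). Then $g^\circ$ is near by (5.1), and

$$K(g^\circ)\sim\tfrac12\|g^\circ-g_0\|^2\ge\tfrac12\|b_m\|^2.$$

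Since $T^{-2}=o(r)$, we conclude that $L_T(m)\sim r$. $\square$

We can now prove Theorem 5.3 of [E].

**Theorem 5.2.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold, and let $\hat m=(\hat p_T,\hat G_T)$ minimize $C_T$ over $\mathcal M_T$. Then $\hat m$ is asymptotically efficient. More precisely, each of the ratios*

$$\frac{K(\hat g_{\hat m})}{\min_{m\in\mathcal M_T}K(\hat g_m)},\qquad\frac{K(\hat g_{\hat m})}{\min_{m\in\mathcal M_T}L_T(m)},\qquad\frac{L_T(\hat m)}{\min_{m\in\mathcal M_T}L_T(m)}$$

*tends to one in probability.*

*Proof.* By Lemma 4.3 and Assumption 3.2, every subsequence has a further subsequence along which, almost surely, $\Delta_T\to0$ and the $\hat g_m$ are eventually minimizers. It suffices to prove convergence along the latter for a fixed such outcome.

Let $m^\circ$ minimize $K(\hat g_m)$ and let $m^*$ minimize $L_T(m)$. By (4.4) and Proposition 5.1, the sequences $\bar C_T(\bar m)$, $K(\hat g_{\bar m})$ and $L_T(\bar m)$ are small. So are the minima $\bar C_T(\hat m)$, $K(\hat g_{m^\circ})$ and $L_T(m^*)$. The proposition therefore applies to each of $\hat m$, $m^\circ$ and $m^*$, and

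$$K(\hat g_{m^\circ})\le K(\hat g_{\hat m})\sim L_T(\hat m)\sim\bar C_T(\hat m)\le\bar C_T(m^*)\sim L_T(m^*)\le L_T(m^\circ)\sim K(\hat g_{m^\circ}).$$

The chain begins and ends with the same positive quantity, so all its terms are asymptotically equivalent. $\square$

## APPENDIX A. QUADRATIC FORMS AND DATA TAPERS

Put $Y(a)=\sqrt T\,\{Z(a)-\mathbb EZ(a)\}$. The following lemma contains all that we need about the tapered periodogram.

**Lemma A.1.** *Suppose that Assumption 2.1 holds. For each $T$ there are a finite-dimensional standard normal vector $\varepsilon$ and symmetric matrices $Q_a$ such that the variables $Y(a)$, $a\in\mathcal H$, have the same joint distributions as $\varepsilon'Q_a\varepsilon-\operatorname{tr}Q_a$. Moreover,*

(i) *for all $a\in\mathcal H$,*
$$|\mathbb EZ(a)|\le C\|a\|/T,\qquad\|Q_a\|_2\le C\|a\|;$$

(ii) *if $a$ has degree at most $p$, where $1\le p\le T$, then*
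$$\|Q_a\|_{\rm op}\le C\sqrt{p/T}\,\|a\|,\qquad\big|2\|Q_a\|_2^2-c_h\|a\|^2\big|\le C\sqrt{p/T}\,\|a\|^2.$$

*Proof.* Bounded variation of the taper gives

$$w(u):=\sum_t(h_{t+u}-h_t)^2\le C|u|\sum_t|h_{t+1}-h_t|\le C|u|.\tag{A.1}$$

The $u$th Fourier coefficient of $\mathbb EI^{(T)}$ is

$$\frac{\sum_th_{t+u}h_t}{H_{2,T}}\,f[u]=\Big(1-\frac{w(u)}{2H_{2,T}}\Big)f[u].$$

By (2.1) and (A.1), $\mathbb EI^{(T)}-f$ has $L^2$-norm at most $C/T$. This proves the bound on $\mathbb EZ(a)$.

On $\ell^2(\mathbb Z;\mathbb R^d)$, let $D$ be multiplication by $h_t$, and let $A$ and $\Phi$ be the operators with blocks $a[s-t]$ and $\phi[s-t]$. In the Fourier domain, the latter are multiplication by $a$ and $\phi$. Hence they are symmetric, $\|A\|_{\rm op}\le\|a\|_\infty$, and $\|\Phi\|_{\rm op}+\|D\|_{\rm op}\le C$.

The tapered sample $DX$ has covariance $2\pi D\Phi^2D$. It is therefore distributed as $\sqrt{2\pi}\,D\Phi\varepsilon$, where $\varepsilon$ is standard normal on the finite-dimensional range of $\Phi D$. Since

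$$\frac1{4\pi}\int\operatorname{tr}(I^{(T)}a)\,d\lambda=\frac{(DX)'A(DX)}{4\pi H_{2,T}},$$

the representation holds with

$$Q_a=\frac{\sqrt T}{2H_{2,T}}\,\Phi DAD\Phi .$$

This symmetric operator vanishes on the orthogonal complement of that range, so we may regard it as a matrix. The bound on $\|Q_a\|_2$ follows from $\|DA\|_2^2=H_{2,T}\sum_u\|a[u]\|_2^2$. The bound on $\|Q_a\|_{\rm op}$ follows from (2.2).

For the last assertion we move both factors $D$ to the left. With $[A,D]=AD-DA$,

$$\Phi DAD\Phi-D^2\Phi A\Phi=[\Phi,D]AD\Phi+D\Phi[A,D]\Phi+D[\Phi,D]A\Phi.\tag{A.2}$$

By (A.1),

$$\|[A,D]\|_2^2=\sum_uw(u)\|a[u]\|_2^2\le Cp\|a\|^2.$$

The same calculation and (2.1) give $\|[\Phi,D]\|_2\le C$. As $\|A\|_{\rm op}\le C\sqrt p\,\|a\|$, the right side of (A.2) has Hilbert-Schmidt norm at most $C\sqrt p\,\|a\|$. On the other hand, Parseval's identity gives

$$\|D^2\Phi A\Phi\|_2^2=H_{4,T}\sum_u\|(\phi a\phi)[u]\|_2^2=2H_{4,T}\|a\|^2.$$

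Since $TH_{4,T}/H_{2,T}^2=c_h+O(1/T)$, we obtain $\sqrt2\,\|Q_a\|_2=\{\sqrt{c_h}+O(\sqrt{p/T})\}\|a\|$. Squaring completes the proof. $\square$

## APPENDIX B. PROOFS OF THE LEMMAS

*Proof of Lemma 4.1.* Let $g\in S_{\bar m}$ and $y=\sqrt P\,\|g-g_0\|$. By (2.1) and the Cauchy-Schwarz inequality, $\sum_{|u|>P}\|g_0[u]\|_2\le CP^{-1/2}$. Thus (2.2) gives

$$\|g-g_0\|_\infty\le C(y+P^{-1/2}).$$

In particular, near sequences eventually belong to $\Theta$.

Now let $g$ be positive definite. The eigenvalues $x_j(\lambda)$ of $\phi(g-g_0)\phi$ exceed $-1$ and are bounded in modulus by $s=C(y+P^{-1/2})$. We have $\|g-g_0\|^2=(4\pi)^{-1}\int\sum_jx_j^2\,d\lambda$ and

$$K(g)=\frac1{4\pi}\int\sum_j\{x_j-\log(1+x_j)\}\,d\lambda=\frac1{4\pi}\int\sum_jx_j^2\int_0^1\frac{t\,dt}{1+tx_j}\,d\lambda.\tag{B.1}$$

Consequently

$$\frac{\|g-g_0\|^2}{2(1+s)}\le K(g)\le\frac{\|g-g_0\|^2}{2(1-s)},$$

where the lower bound always holds and the upper bound holds if $s<1$. Both assertions follow. $\square$

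*Proof of Lemma 4.2.* For a symmetric matrix $Q$ of sufficiently small norm, diagonalization gives

$$\log\mathbb E\exp(\varepsilon'Q\varepsilon-\operatorname{tr}Q)=\sum_{n\ge2}\frac{2^{n-1}}n\operatorname{tr}Q^n.$$

Take $Q=sQ_a+tQ_b$ and compare the coefficients of $s^2$ and $s^2t^2$. This shows that $\operatorname{var}Y(a)=2\|Q_a\|_2^2$ and

$$\begin{aligned}\operatorname{cov}\big(Y(a)^2,Y(b)^2\big)-2\operatorname{cov}\big(Y(a),Y(b)\big)^2&=32\operatorname{tr}(Q_a^2Q_b^2)+16\operatorname{tr}(Q_aQ_bQ_aQ_b)\\&\le48\|Q_a\|_{\rm op}^2\|Q_b\|_2^2.\end{aligned}\tag{B.2}$$

For $a=b$ we get $\mathbb EY(a)^4\le60\|Q_a\|_2^4$. Together with Lemma A.1(i), this proves (i).

For (ii), let $e_1,\dots,e_k$ be an orthonormal basis of $S_m$, where $k=k(m)\le Cp$. Define vectors $\eta$ and $\mu$ by $\eta_i=Y(e_i)$ and $\mu_i=\sqrt T\,\mathbb EZ(e_i)$, so that $T\|\xi_m\|^2=\|\eta+\mu\|_2^2$. Apply Lemma A.1 to all unit vectors of $S_m$. It shows that $\|\mu\|_2^2\le C/T$ and that every eigenvalue of the covariance matrix $\Sigma$ of $\eta$ is $c_h+O(\sqrt{p/T})$. Using (B.2) and $p^2\le T$, we find

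$$\begin{aligned}\big(\mathbb E\|\eta\|_2^2-c_hk\big)^2&\le Ck^2p/T\le Cp,\\ \operatorname{var}\|\eta\|_2^2&\le2\operatorname{tr}\Sigma^2+Ck^2p/T\le Cp,\\ \mathbb E\big(\|\eta+\mu\|_2^2-\|\eta\|_2^2\big)^2&=4\mu'\Sigma\mu+\|\mu\|_2^4\le C/T.\end{aligned}$$

These three bounds prove (ii). $\square$

*Proof of Lemma 4.3.* Let $N_T=\min_{m\in\mathcal M_T}Tr_T(m)$. We always have $Tr_T(m)\ge p/2$. For each fixed $m$ we also have $Tr_T(m)\to\infty$, because $b_m\ne0$ by Assumption 2.1(ii). Since there are finitely many graphs, it follows that

$$N_T\to\infty,\qquad Tr_T(m)\ge(p+N_T)/3\quad\text{for }m\in\mathcal M_T.$$

For the same reason we may now fix $G$ and index the models by $p$.

Lemma 4.2(i) and $\|b_p\|^2\le2r_T(p)$ give

$$\mathbb E\max_{p\le P}\Big(\frac{Z(b_p)}{r_T(p)}\Big)^4\le\sum_{p\le P}\frac C{(Tr_T(p))^2}\le\sum_{p\ge1}\frac C{(p+N_T)^2}\to0.$$

Next let $U_p=\big|T\|\xi_p\|^2-c_hk(p)\big|$. The number $\|\xi_p\|$ is the norm of the restriction of $Z$ to $S_p$, so it is nondecreasing in $p$. As $k(p)$ is affine in $p$,

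$$U_p\le U_{j^2}+U_{(j+1)^2}+Cj\qquad\text{for }j^2\le p<(j+1)^2.$$

If $1\le j\le\sqrt P$, then $(j+1)^2\le4P\le\sqrt T$ for large $T$. By Lemma 4.2(ii), the right side then has second moment at most $Cj^2$. Therefore

$$\mathbb E\max_{p\le P}\Big(\frac{U_p}{Tr_T(p)}\Big)^2\le\sum_{j\ge1}\frac{Cj^2}{(j^2+N_T)^2}\le\sum_{j\ge1}\frac C{j^2+N_T}\to0.$$

Markov's inequality completes the proof. $\square$

## APPENDIX C. A REMARK ON THE PARAMETER SPACE

One might read the interiority condition of [E] in a weighted $\ell^1$-norm and allow estimates on the boundary, where the likelihood equations fail. The following example shows that the conclusion of the theorem can then be false.

Let $d=1$, $h\equiv1$ and $P=\lfloor T^{1/3}\rfloor$. Write $\tau_p$ for Fourier truncation at lag $p$. With the submultiplicative norm $\|a\|_*=\sum_u(1+|u|)^2|a[u]|$ and $n_j=2^{2^j}$, put

$$\Theta=\{g:\|g-1\|_*\le\tfrac12\},\qquad g_0(\lambda)=1+\delta\sum_{j\ge1}(jn_j)^{-2}\cos(n_j\lambda).$$

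Choose $\delta>0$ so that $\|g_0-1\|_*\le1/7$, and hence $\|f-1\|_*\le1/6$. The uniform bounds of [E] hold with $\beta=2$, and $g_0$ is interior for $\|\cdot\|_*$. The best approximations are also unique and interior. Indeed, $v\mapsto\tau_p\{1-f+v^2/(1+v)\}$ is a contraction of $\{v\in S_p:\|v\|_*\le1/4\}$. Its fixed point satisfies $\tau_p\{(1+v)^{-1}\}=\tau_pf$, so that $1+v$ is a stationary point in $S_p$ of the strictly convex function $K$.

Consider $T=n_j^5$. By (B.1), $K(g)$ is comparable to $\|g-g_0\|^2$ on $\Theta$. Separating the cases $p<n_j$ and $p\ge n_j$ gives

$$\min_pL_T(p)\ge C^{-1}j^{-4}T^{-4/5}.$$

Now let $p=n_j$, $N=\lceil T^{2/11}\rceil$ and $v=\hat g_p-\tau_pg_0$, so that $\|v\|_*\le1$. Comparing the likelihoods at $\hat g_p$ and $\tau_pg_0$, and splitting $v$ at lag $N$, we obtain

$$K(\hat g_p)\le K(\tau_pg_0)-Z(v)\le Cn_j^{-8}+C\|\xi_N\|\,\|v\|+\sup_{u>N}u^{-2}|Z(\cos u\lambda)|.$$

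Lemma 4.2 does not involve $\Theta$. It gives $\|\xi_N\|^2=O_{\mathbb P}(N/T)$ and, on summing fourth moments, shows that the supremum is $O_{\mathbb P}(N^{-7/4}T^{-1/2})$. Since $\|v\|^2\le C\{K(\hat g_p)+n_j^{-8}\}$, it follows that

$$K(\hat g_p)=O_{\mathbb P}(T^{-9/11})=o_{\mathbb P}\big(\min_qL_T(q)\big).$$

Thus the first two ratios in Theorem 5.2 cannot both tend to one for this parameter space.

## REFERENCES

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In B. N. Petrov and F. Csáki (eds), *Second International Symposium on Information Theory*, Akadémiai Kiadó, Budapest, pp. 267–281.

Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Annals of Statistics* **19**, 1347–1369.

Brillinger, D. R. (1996). Remarks concerning graphical models for time series and point processes. *Revista de Econometria* **16**, 1–23.

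Chung, K. L. (1974). *A Course in Probability Theory*, 2nd edn. Academic Press, New York.

Dahlhaus, R. (1983). Spectral analysis with tapered data. *Journal of Time Series Analysis* **4**, 163–175.

Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika* **51**, 157–172.

Eichler, M. (n.d.). Graphical interaction models for time series: parameter estimation and model selection. Preprint, The University of Chicago. Cited as [E].

Eichler, M. (2006). Fitting graphical interaction models to multivariate time series. *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.6839.

Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Annals of Statistics* **33**, 2423–2474.

Jirak, M. and Köstenberger, G. (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

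Laptev, A. and Safarov, Yu. (1996). Szegő type limit theorems. *Journal of Functional Analysis* **138**, 544–559.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Annals of Statistics* **15**, 958–975.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* **15**, 661–675.

Ostrovskii, D. M. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics* **15**, 326–391.

Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Annals of Statistics* **8**, 147–164.

Songsiri, J. and Vandenberghe, L. (2010). Topology selection in graphical models of autoregressive processes. *Journal of Machine Learning Research* **11**, 2671–2705.

Spokoiny, V. (2024). Estimation in high-dimensional SLS models: finite sample expansions and sharp risk bounds. arXiv:2404.14227, version dated December 2026.

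Taniguchi, M. (1980). On selection of the order of the spectral density model for a stationary process. *Annals of the Institute of Statistical Mathematics* **32**, 401–419.
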